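# On Generalized Convexity of Merit Functions for Linear Complementarity Problems: The Exact Threshold for Star-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much generalized convexity a merit function $\Psi(x,Mx+q)$ can have when $\Psi$ is continuous and does not depend on $M$ or $q$. For the $P_*(\kappa)$ matrices of order $n\ge2$, a merit function that is star-convex on the feasible set exists if and only if $\kappa<n/(4(n-1))$. A star-quasiconvex one exists if and only if $\kappa\le n/(4(n-1))$. The same thresholds hold on the whole space if a bound on the solutions is prescribed, and the functions can be taken continuously differentiable. Without such a bound, we consider any class of matrices that is closed under diagonal congruence, has no zero rows and contains an irreducible matrix. If it has a merit function that is star-quasiconvex on the whole space, then it has a smooth convex one. This happens exactly when one positive row scaling makes the entire class positive semidefinite.

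**Keywords** Merit function · Generalized convexity · Star-convexity · Sufficient matrix · Linear complementarity problem

**Mathematics Subject Classification** 90C33 · 26B25

## 1 Introduction

NCP functions, which go back to Mangasarian [1], turn a complementarity problem into a system of equations, and hence into the minimization of a merit function. One would like this function to be smooth and convex. Miri and Effati [2] proved that no NCP function is pseudoconvex, so none is both convex and differentiable. Huang, Chen and Martínez-Legaz [3] extended this incompatibility to more general cones.

These results concern the complementarity function itself, whereas an algorithm minimizes its composition with the problem data. The composition can behave better. Luo and Tseng [4] gave merit functions that are convex for every monotone linear complementarity problem. Peng [5] showed that the implicit Lagrangian is convex for a positive definite matrix once its parameter is large in terms of that matrix. Beyond monotonicity, the classical results say that stationary points are solutions [6,7].

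We study how far generalized convexity extends past monotone problems. The usual measure of nonmonotonicity is the parameter $\kappa$ of the classes $P_*(\kappa)$ [8]. Their union is the class of sufficient matrices [9], and $\kappa$ governs the known complexity bounds for interior point methods [10,11]. We allow all continuous merit functions, separable or not. The weakest property we consider is star-quasiconvexity: the merit function must not increase as one moves straight towards a solution. Our main results are the following.

1. On the feasible set, or on the whole space with a prescribed bound on the solutions, the exact threshold is $\kappa_n=n/(4(n-1))$. Below it, we construct a differentiable star-convex merit function. Above it, no merit function is star-quasiconvex for all of $2n$ fixed $P$-matrices in $P_*(\kappa)$ (Theorem 4.1).
2. On the whole space with no bound, weakening convexity gains nothing. For classes closed under diagonal congruence, with no zero rows and an irreducible member, every notion from convexity to star-quasiconvexity is attainable exactly when the class is monotone after a common row scaling (Theorem 3.1).

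The obstruction at $\kappa_n$ grows out of the argument in [2], which views $(c,c)$ as the midpoint of $(2c,0)$ and $(0,2c)$. We use $2n$ complementary points and visit them cyclically, in the manner of the configurations of Aumann and Hart [12] and Tartar [13] for separately convex functions.

Section 2 contains definitions and two basic lemmas. Section 3 treats problems with no bound on the solutions. Section 4 establishes the threshold, Sect. 5 deals with homogeneous merit functions, and Sect. 6 concludes.

## 2 Preliminaries

Throughout, $n\ge2$. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$, componentwise for vectors. The componentwise product is $x\circ y$, the vector of ones is $\mathbf 1$, the unit vectors are $e_j$, and $\|\cdot\|$ is the Euclidean norm. Positive semidefinite matrices need not be symmetric. A $P$-matrix is a matrix with positive principal minors. Let
$$Z=\{(x,y)\in\mathbb R^n\times\mathbb R^n:\ x\ge0,\ y\ge0,\ x^Ty=0\}.$$

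**Definition 2.1** Given $F:\mathbb R^n\to\mathbb R^n$, a *solution* of the complementarity problem is a point $x^*$ with $(x^*,F(x^*))\in Z$. It is *$R$-bounded* iff $\|(x^*,F(x^*))\|\le R$. If $F(x)=Mx+q$, the problem is denoted by $\mathrm{LCP}(M,q)$, and its *feasible set* is $\{x\ge0: Mx+q\ge0\}$.

**Definition 2.2** A *merit function* is a continuous function $\Psi:\mathbb R^{2n}\to[0,\infty[$ whose zero set is $Z$. For a given problem, we always write $f(x)=\Psi(x,F(x))$.

An NCP function is a function $\varphi:\mathbb R^2\to\mathbb R$ that vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. If $\varphi$ is continuous, then any positive power of any norm of $(\varphi(x_i,y_i))_{i=1}^n$ is a merit function. We say that it is *built from* $\varphi$.

**Definition 2.3** Let $x^*$ be a solution, let $X$ be a convex set containing it, and let $\gamma\ge0$. The function $f$ has *exponent $\gamma$ on $X$ at $x^*$* iff
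$$f(x^*+s(x-x^*))\le s^\gamma f(x)\qquad(x\in X,\ 0<s\le1).$$
Exponent $1$ is *star-convexity* [14], and exponent $0$ is *star-quasiconvexity* [15].

**Remark 2.1** For differentiable $f$ and $0<\gamma\le1$, this property is $\gamma$-quasar-convexity [16]. If $f$ has exponent $\gamma>0$, then $f^{1/\gamma}$ is star-convex. Convexity, pseudoconvexity, quasiconvexity and quasar-convexity all imply star-quasiconvexity.

**Remark 2.2** We seek one $\Psi$ for a whole class of matrices. For a single $P$-matrix the question is trivial, since $\Psi(x,y)$ could be the distance from $x$ to the solution of $\mathrm{LCP}(M,y-Mx)$.

**Definition 2.4** For $\kappa\ge0$, put $K=1+4\kappa$ and
$$T_\kappa=\Big\{t\in\mathbb R^n:\ \sum_i t_i^-\le K\sum_i t_i^+\Big\}.$$
A matrix $M$ belongs to $P_*(\kappa)$ iff $u\circ Mu\in T_\kappa$ for all $u\in\mathbb R^n$. In particular, $P_*(0)$ is the class of positive semidefinite matrices.

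Our negative results for linear problems are obtained by chaining the following inequality.

**Lemma 2.1** *Let $z=(x^*,y^*)\in Z$, $p=z+(u,Mu)$, $\lambda>1$ and*
$$p'=(x',y')=\lambda p-(\lambda-1)z.$$
*Put $q=y^*-Mx^*$, so that $x^*$ solves $\mathrm{LCP}(M,q)$. If $f$ has exponent $\gamma$ at $x^*$ on a convex set containing $x'$, then $\Psi(p')\ge\lambda^\gamma\Psi(p)$.*

*Proof* The three points lie on the graph of $x\mapsto Mx+q$, and $p=z+\lambda^{-1}(p'-z)$. □

**Lemma 2.2** *Let $u,v\in\mathbb R^n$ and $t=u\circ v$. If $\sum t_i^-<K\sum t_i^+$, then $Mu=v$ for some $P$-matrix $M\in P_*(\kappa)$.*

*Proof* Let $I=\{i:t_i>0\}$ and $\tau=\sum_{i\in I}t_i>0$. Define
$$\ell(\xi)=\frac1\tau\sum_{i\in I}v_i\xi_i,\qquad Q(\xi)=\sum_{i\in I}\frac{v_i}{u_i}\xi_i^2 .$$
Then $\ell(u)=1$, and $\tau\ell(\xi)^2\le Q(\xi)$ by the Cauchy–Schwarz inequality. For $i\notin I$, we have $\inf_{m>0}(v_i-mu_i)^2/(4m)=t_i^-$. Hence there are numbers $m_i>0$ with
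$$\sum_{i\notin I}\frac{(v_i-m_iu_i)^2}{4m_i}\le K\tau .$$
Define $M$ by
$$(M\xi)_i=\frac{v_i}{u_i}\xi_i\quad(i\in I),\qquad (M\xi)_i=m_i\xi_i+(v_i-m_iu_i)\ell(\xi)\quad(i\notin I).$$
Then $Mu=v$. After a reordering of the indices, $M$ is triangular with positive diagonal, so it is a $P$-matrix.

The products $\xi_i(M\xi)_i$ with $i\in I$ are nonnegative and sum to $Q(\xi)$. For $i\notin I$, completing the square gives
$$\xi_i(M\xi)_i\ge-\frac{(v_i-m_iu_i)^2}{4m_i}\ell(\xi)^2 .$$
So the negative parts of the products sum to at most $K\tau\ell(\xi)^2\le KQ(\xi)$. □

## 3 Nonexistence of Star-Quasiconvex Merit Functions Beyond Monotonicity

In this section, no bound on the solutions is given. We first explain why we consider affine $F$, and why we go beyond merit functions built from NCP functions.

**Proposition 3.1**

(a) *For every merit function, there is a smooth strongly monotone $F$ such that $f$ is not star-quasiconvex on $\mathbb R^n_+$ at the solution.*

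(b) *If the merit function is built from a continuous NCP function, one can take $F(x)=Mx+q$ with $M$ symmetric and positive definite.*

*Proof* (a) For $\varepsilon>0$, let $F_1(x)=\varepsilon x_1$, $F_2(x)=x_2/\varepsilon-\sin(\pi x_1/2)$, and $F_i(x)=x_i$ for $i>2$. Since $\pi^2/16<1$, the Jacobian is uniformly positive definite. The solution is $0$. As $\varepsilon\downarrow0$,
$$f(e_1)\to\Psi(e_1,-e_2)>0,\qquad f(2e_1)\to\Psi(2e_1,0)=0 .$$

(b) Let $x=(2/\varepsilon)e_1+e_2$ and $y=-\varepsilon e_1+e_2$, so that $x^Ty=-1$. The matrix $M=yy^T+I-xx^T/\|x\|^2$ is symmetric and positive definite, and it maps $-x$ to $y$. By Lemma 2.1 with $z=(2x,0)$ and $\lambda=2$, star-quasiconvexity would give $\Psi(x,y)\le\Psi(0,2y)$. The right side tends to zero with $\varepsilon$. The left side stays away from zero, because $\varphi(x_2,y_2)=\varphi(1,1)\ne0$. □

**Definition 3.1** A set $\mathcal M$ of matrices is *closed under diagonal congruence* iff $DMD\in\mathcal M$ for every $M\in\mathcal M$ and every nonsingular diagonal $D$.

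These transformations change the units of the variables and exchange lower bounds with upper bounds. They preserve the class of $P$-matrices and each class $P_*(\kappa)$.

The main theorem of this section needs a geometric lemma. Let $T$ be a set of vectors without zero components, closed under multiplication by positive numbers. A *$T$-path* is a finite sequence $w^0,\dots,w^N$ of vectors without zero components such that each $w^{l+1}-w^l$ lies in $T$ and no component passes from negative to positive.

**Lemma 3.1** *Suppose that $t^1,\dots,t^m\in T$ and $t^1+\dots+t^m=-b$, where $b>0$.*

(a) *If $s>0$, and $w$ and $w+sb$ lie in the same open orthant, then a $T$-path within that orthant leads from $w+sb$ to $w$.*

(b) *Every $w$ without zero components is the end of a $T$-path that starts at a positive vector.*

*Proof* (a) Repeat the steps $(s/k)t^1,\dots,(s/k)t^m$ exactly $k$ times. The points obtained lie within $O(1/k)$ of the segment $[w,w+sb]$. So they remain in the orthant for large $k$.

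(b) We use induction on the number of negative components of $w$. If there are none, there is nothing to prove. Otherwise, let $s^*>0$ be the first value of $s$ at which a component of $w+sb$ vanishes, say the $j$th. Then $w_j<0$. Choose $k$ with $t^k_j<0$.

For small $\delta>0$, the vector $w+s^*b-\delta t^k$ has no zero component, and it is positive at $j$ and wherever $w$ is positive. The same is true of $w'=w+sb-\delta t^k$ for $s<s^*$ close to $s^*$. The step from $w'$ to $w+sb$, followed by the path in (a), is a $T$-path from $w'$ to $w$. Since $w'$ has fewer negative components than $w$, the induction hypothesis applies to it. □

**Theorem 3.1** *Let $\mathcal M$ be a set of $n\times n$ matrices without zero rows. Suppose that it is closed under diagonal congruence and contains an irreducible matrix. The following are equivalent.*

(i) *There is a merit function such that $f$ is star-quasiconvex on $\mathbb R^n_+$ at every solution, for all $M\in\mathcal M$ and all $q$.*

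(ii) *There is a $C^\infty$ merit function such that $f$ is convex on $\mathbb R^n$, for all $M\in\mathcal M$ and all $q$.*

(iii) *There is a positive diagonal matrix $C$ such that $CM$ is positive semidefinite for all $M\in\mathcal M$.*

*Proof* Clearly (ii) implies (i). For (iii)⇒(ii), we use a function of the type introduced in [4]. The function $\chi(s)=\int_0^{s^+}e^{-1/r}\,dr$ is $C^\infty$, convex and nondecreasing, and it vanishes exactly for $s\le0$. Hence
$$\Psi(x,y)=\chi(x^TCy)+\sum_i\big(\chi(-x_i)+\chi(-y_i)\big)$$
has the required properties.

Now assume (i). Let $T$ consist of those vectors $\xi\circ M\xi$, with $M\in\mathcal M$ and $\xi\in\mathbb R^n$, that have no zero component. For each $M\in\mathcal M$, the corresponding vectors $\xi$ are dense in $\mathbb R^n$, because $M$ has no zero row.

*Step 1: moves that cannot decrease $\Psi$.* Write $p\to p'$ iff
$$p'=(x',y')=\lambda p-(\lambda-1)z,\qquad x'\ge0,$$
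for some $\lambda>1$ and some $z\in Z$ such that $p-z=(u,v)$ satisfies $u\circ v\in T$. If $u\circ v=\xi\circ M\xi\in T$, then $DMDu=v$ for $D=\operatorname{diag}(\xi_i/u_i)$. By Lemma 2.1, therefore, $p\to p'$ implies $\Psi(p)\le\Psi(p')$. The relation $\to$ is preserved by every map $(x,y)\mapsto(\rho x,\varepsilon y)$ with $\rho,\varepsilon>0$.

*Step 2: following a $T$-path.* Let $x>0$, and let $w=x\circ y$ have no zero component. Let $t\in T$ satisfy $w_i+t_i<0$ whenever $w_i<0$. Define $z=(x^*,y^*)$ by
$$(x_i^*,y_i^*)=\begin{cases}\Big(0,\ y_i-\dfrac{t_i}{(\lambda-1)x_i}\Big)&\text{if }y_i>0,\\[2ex] \Big(x_i-\dfrac{t_i}{(\lambda-1)y_i},\ 0\Big)&\text{if }y_i<0.\end{cases}$$
For large $\lambda$ we have $z\in Z$. Also $(x-x^*)\circ(y-y^*)=t/(\lambda-1)\in T$. Thus $(x,y)\to(x',y')$, where
$$(x_i',y_i')=\begin{cases}(\lambda x_i,\ y_i+t_i/x_i)&\text{if }y_i>0,\\ (x_i+t_i/y_i,\ \lambda y_i)&\text{if }y_i<0.\end{cases}\tag{1}$$
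Here $x'>0$ and $x'\circ y'=\lambda(w+t)$. Consequently, by a chain of moves, we can make $x\circ y$ follow any $T$-path up to positive scalar factors, while keeping $x>0$.

*Step 3: the convex hull of $T$ contains no strictly negative vector.* Suppose otherwise. Then $t^1+\dots+t^m=-b$ for some $t^k\in T$ and $b>0$. By Lemma 3.1(b), a $T$-path leads from some $a>0$ to $-t^1$. By Step 2, a chain of moves leads from $(\mathbf 1,a)$ to a point $(\bar x,\bar y)$ with $\bar x>0$ and $-\bar x\circ\bar y\in T$. One more move, with $z=(2\bar x,0)$ and $\lambda=2$, reaches $(0,2\bar y)$. Rescaling this chain gives
$$\Psi(\rho\mathbf 1,\varepsilon a)\le\Psi(0,2\varepsilon\bar y)\qquad\text{for all }\rho,\varepsilon>0.\tag{2}$$

By Lemma 3.1(a), a $T$-path in the positive orthant leads from $b+\varepsilon a$ to $\varepsilon a$. Follow it from the point $(\mathbf 1,b+\varepsilon a)$. Only the first case of (1) occurs, so $x$ remains a multiple of $\mathbf 1$ and $y$ follows the path exactly. We arrive at $(\rho\mathbf 1,\varepsilon a)$ for some $\rho>0$. Together with (2), this gives
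$$\Psi(\mathbf 1,b+\varepsilon a)\le\Psi(0,2\varepsilon\bar y).$$
Letting $\varepsilon\downarrow0$, we obtain $\Psi(\mathbf 1,b)=0$. This is impossible, since $(\mathbf 1,b)\notin Z$.

*Step 4: separation.* We finish as in the theory of diagonal stability [17]. Separating the convex cone $\operatorname{conv}T$ from the open negative orthant gives a nonzero $c\ge0$ with $c^Tt\ge0$ on $T$. Put $C=\operatorname{diag}(c)$. By density, $CM$ is positive semidefinite for every $M\in\mathcal M$.

If $c_j=0$, then the $j$th diagonal entry of $CM+M^TC$ vanishes, and hence so does its $j$th column. Therefore $M_{ij}=0$ whenever $c_i>0$ and $c_j=0$. Since $\mathcal M$ contains an irreducible matrix, $c$ has no zero component. □

**Corollary 3.1** *A merit function that makes $f$ star-quasiconvex on $\mathbb R^n_+$ at every solution, for all $M\in P_*(\kappa)$ and all $q$, exists if and only if $\kappa=0$. The same holds on $\mathbb R^n$, and for star-convexity, quasiconvexity, pseudoconvexity and convexity.*

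*Proof* For $\kappa=0$, use the function in the proof of (iii)⇒(ii), with $C=I$. For $\kappa>0$, apply Theorem 3.1 to the $P$-matrices in $P_*(\kappa)$, which include the irreducible matrix $I+\mathbf 1\mathbf 1^T$. Fix $1<r<K$. By Lemma 2.2, both $e_1-re_2$ and $e_2-re_1$ have the form $u\circ Mu$ with $M$ in this class. Condition (iii) would give $c_1\ge rc_2\ge r^2c_1$, a contradiction. □

**Example 3.1** Let $S$ be a cyclic permutation matrix of order three, and let $M=I+aS$ with $a>0$. This is an irreducible $P$-matrix. For $a\le2$ it is positive semidefinite. For $a>2$ it has an eigenvalue with negative real part, so (iii) fails. Thus the class of all $DMD$ has a smooth convex merit function if $a\le2$, and no merit function that is star-quasiconvex on $\mathbb R^3_+$ if $a>2$.

## 4 The Threshold for Star-Convex Merit Functions

The proof of Theorem 3.1 uses infeasible points and arbitrarily large solutions. If either is excluded, a positive threshold appears. Put
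$$\kappa_n=\frac{n}{4(n-1)},\qquad \gamma_*=1-\frac{\kappa}{\kappa_n}.$$
For $\kappa>0$, let $d(s)=1+4\kappa(1-s)$, and note that $d(1/n)=2-\gamma_*$. Our construction rests on the function
$$h(w)=W\prod_{i=1}^n d\Big(\frac{w_i}{W}\Big)^{-(2-\gamma_*)/(4\kappa)},\qquad W=\sum_iw_i.\tag{3}$$
It is smooth, positive and linearly homogeneous on the open cone $U$ where $W$ and all $d(w_i/W)$ are positive. This cone contains $\mathbb R^n_+\setminus\{0\}$. We need three lemmas.

**Lemma 4.1** *Let $\kappa>0$, $0\ne w\ge0$, $t\in T_\kappa$ and $t\le w$. Then*
$$\nabla h(w)^T(w+t)\ge\gamma_*h(w).\tag{4}$$
*The inequality is strict unless all components of $w$ are equal.*

*Proof* By homogeneity, assume $W=1$. Let $c=\nabla h(w)/h(w)$. Differentiation gives
$$c_j=\frac{2-\gamma_*}{d(w_j)}-\Delta,\qquad \Delta=(2-\gamma_*)\sum_i\frac{w_i}{d(w_i)}-1,$$
and $c^Tw=1$. The function $s/d(s)$ is strictly convex on $[0,1]$. By Jensen's inequality, $\Delta\ge0$, with equality only for $w=\mathbf 1/n$.

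Let $c_m$ be a largest component of $c$, so that $c_m\ge1$. Let $\bar c$ be the largest of $0$ and the numbers $c_i$ with $t_i<0$. Using first $t\in T_\kappa$ and then $t\le w$, we get
$$c^Tt\ge\sum_{t_i>0}(c_i-K\bar c)\,t_i\ge-\sum_{t_i>0}(K\bar c-c_i)^+w_i.\tag{5}$$
We claim that, for some index $j$,
$$c^Tt\ge-\sum_{i\ne j}(Kc_j-c_i)w_i.\tag{6}$$

If $K\bar c\ge c_m$, choose $j$ with $t_j<0$ and $c_j=\bar c$. Then all the numbers $Kc_j-c_i$ are nonnegative, and (5) implies (6). If $K\bar c<c_m$, then the index $m$ contributes nothing to the last sum in (5). Since $(K\bar c-c_i)^+\le Kc_m-c_i$ for every $i$, we obtain (6) with $j=m$.

As $c^Tw=1$ and $d(s)=s+K(1-s)$, the right side of (6) equals
$$1-c_jd(w_j)=\gamma_*-1+\Delta\,d(w_j).$$
Since $d(w_j)\ge1$, it follows that $c^T(w+t)\ge\gamma_*+\Delta$. □

**Lemma 4.2** *Let $\kappa>0$. There is $\eta>0$ such that the compact set*
$$\Sigma_\eta=\Big\{w:\ \sum_i w_i=1,\ \sum_i w_i^-\le\eta\Big\}$$
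*lies in $U$, and (4) holds whenever*
$$w\in\Sigma_\eta,\qquad \min_iw_i\le\eta,\qquad t\in T_\kappa,\qquad \sum_i(t_i-w_i)^+\le\eta .$$

*Proof* The inclusion holds for small $\eta$, because $U$ is open and contains the simplex $\Sigma_0$. Suppose that (4) fails for pairs $(w,t)$ along a sequence $\eta\downarrow0$. These pairs are bounded, since $\sum t_i^+\le1+2\eta$ and $t\in T_\kappa$. A limit pair satisfies the hypotheses of Lemma 4.1, and its vector $w$ has a zero component. So (4) is strict at the limit, which contradicts continuity. □

The third lemma provides the obstruction. In it, $\mathbf 1$ and $e_j$ belong to $\mathbb R^{2n}$.

**Lemma 4.3** *Let $\kappa\ge0$, $R>0$, $0<r<K(n-1)$ and $s_0=R/(1+K(n-1))$. For each $\lambda>1$ sufficiently close to $1$, there are $P$-matrices $M_1,\dots,M_{2n}\in P_*(\kappa)$ with the following property. Suppose that, for these matrices and all $q$, a merit function $\Psi$ gives $f$ exponent $\gamma$ on the feasible set at every $R$-bounded solution. Then*
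$$\Psi(\theta s\mathbf 1)\ge\lambda^{2n\gamma}\,\Psi(s\mathbf 1)\quad(0<s\le s_0),\qquad\text{where }\theta=\lambda^{2n-1-r}.\tag{7}$$

*Proof* Let $p^0=\mathbf 1$. For $j=1,\dots,2n$, obtain $p^j$ from $p^{j-1}$ by multiplying its $j$th component by $\lambda^{-r}$ and all the others by $\lambda$. All these points are positive, and $p^{2n}=\theta\mathbf 1$. Moreover,
$$p^j=\lambda p^{j-1}-(\lambda-1)z^j,\qquad z^j=\frac{\lambda-\lambda^{-r}}{\lambda-1}\,p^{j-1}_j\,e_j\in Z .$$

As $\lambda\downarrow1$, we have $p^{j-1}\to\mathbf 1$ and $z^j\to(1+r)e_j$. Write $p^{j-1}-z^j=(u^j,v^j)$. Then one component of $u^j\circ v^j$ tends to $-r$, and the other $n-1$ tend to $1$. Since $r<K(n-1)$, for $\lambda$ close to $1$ we have $s_0\|z^j\|\le R$, and Lemma 2.2 gives a $P$-matrix $M_j\in P_*(\kappa)$ with $M_ju^j=v^j$.

Lemma 2.1, applied to $sz^j$, $sp^{j-1}$ and $sp^j$, gives $\Psi(sp^j)\ge\lambda^\gamma\Psi(sp^{j-1})$. These $2n$ inequalities yield (7). □

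**Theorem 4.1** *Let $n\ge2$, $\kappa\ge0$ and $R>0$.*

(a) *If $\kappa<\kappa_n$, there is a continuously differentiable merit function, depending only on $n$, $\kappa$ and $R$, with the following property. For all $M\in P_*(\kappa)$ and all $q$, the function $f$ is star-convex on the feasible set at every solution, and on $\mathbb R^n$ at every $R$-bounded solution.*

(b) *If $\kappa=\kappa_n$, then (a) holds with "star-quasiconvex" in place of "star-convex". However, no merit function gives a common exponent $\gamma>0$ on the feasible set at all $R$-bounded solutions of all $P_*(\kappa)$ problems.*

(c) *If $\kappa>\kappa_n$, there are $2n$ $P$-matrices in $P_*(\kappa)$ with the following property. For every merit function, one of these matrices and some $q$ give a problem whose solution is $R$-bounded, and for which $f$ is not star-quasiconvex on the feasible set at that solution.*

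*Proof* *Nonexistence.* The inequality $\kappa>\kappa_n$ is equivalent to $K(n-1)>2n-1$. In this case, apply Lemma 4.3 with $r>2n-1$, so that $\theta<1$. Star-quasiconvexity would give
$$0<\Psi(s_0\mathbf 1)\le\Psi(\theta^ks_0\mathbf 1)\to\Psi(0)=0\qquad(k\to\infty).$$
This proves (c).

Let $\kappa=\kappa_n$, and suppose that a common exponent $\gamma>0$ is attained. For any $0<r<2n-1$, choose $\lambda$ in Lemma 4.3 so that $1<\theta\le2$. Let $k$ be the least integer with $\theta^k\ge2$. Applying (7) $k$ times, starting at $s_0/2$, we obtain
$$\max_{s_0\le s\le2s_0}\Psi(s\mathbf 1)\ \ge\ \Psi(\theta^ks_0\mathbf 1/2)\ \ge\ 2^{\,2n\gamma/(2n-1-r)}\,\Psi(s_0\mathbf 1/2).$$
The right side tends to infinity as $r\uparrow2n-1$, a contradiction.

*Existence.* Since the classes increase with $\kappa$, we may assume $0<\kappa\le\kappa_n$. Then $0\le\gamma_*<1$. For $p=(x,y)$ and $z=(x^*,y^*)\in Z$, write
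$$w=x\circ y,\qquad W=x^Ty,\qquad t=(x-x^*)\circ(y-y^*).$$
Since $x_i^*y_i^*=0$, we have
$$t_i=w_i-x_i^*y_i-y_i^*x_i,\qquad \nabla w_i(p)^T(p-z)=w_i+t_i.\tag{8}$$
Call $(p,z)$ *admissible* iff $p\notin Z$, $t\in T_\kappa$, and either $p\ge0$ or $\|z\|\le R$. We construct a merit function $\Psi_0$, continuously differentiable off $Z$, such that
$$\nabla\Psi_0(p)^T(p-z)\ge\gamma_*\Psi_0(p)\qquad\text{for all admissible }(p,z).\tag{9}$$

*Step 1: a measure of infeasibility.* Let $A=R/\sqrt{1-\gamma_*}\ge R$ and
$$g(p)=\|p^-\|\,(A^2+\|p\|^2)^{1/2}.$$
This function is locally Lipschitz, and it is continuously differentiable where it is positive. Let $(p,z)$ be admissible with $g(p)>0$, so that $\|z\|\le R$. The function $p\mapsto\|p^-\|$ is convex and vanishes at $z$. Hence
$$\frac{\nabla g(p)^T(p-z)}{g(p)}\ge1+\frac{\|p\|^2-p^Tz}{A^2+\|p\|^2}\ge1-\frac{R^2}{4A^2}\ge\gamma_*.\tag{10}$$

The set of indices with $x_i<0$ or $y_i<0$ is nonempty, and the sum of $|w_i|$ over this set is at most $\|p^-\|\,\|p\|$. By (8), also $\sum(t_i-w_i)^+\le R\|p^-\|$. Therefore
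$$\sum_iw_i^-\le g(p),\qquad \min_iw_i\le g(p),\qquad \sum_i(t_i-w_i)^+\le g(p).\tag{11}$$

*Step 2: nearly feasible points.* Take $\eta$ from Lemma 4.2. On the open set $\Omega=\{p:g(p)<\eta W\}$, define $H(p)=h(x\circ y)$. The bound $\sum w_i^-\le g(p)$ holds for every $p$, so $w/W\in\Sigma_\eta$ on $\Omega$. Thus $H$ is smooth there, and $0<H\le LW$, where $L=\max_{\Sigma_\eta}h$.

For admissible $(p,z)$ with $p\in\Omega$, we have
$$\nabla H(p)^T(p-z)=\nabla h(w)^T(w+t)\ge\gamma_*H(p).\tag{12}$$
Indeed, if $p\ge0$, then $t\le w$ by (8), and Lemma 4.1 applies. Otherwise, (11) shows that Lemma 4.2 applies to $(w/W,t/W)$.

*Step 3: gluing.* For $(a,b)\in\mathbb R^2_+\setminus\{0\}$, define the smoothed maximum
$$N(a,b)=\begin{cases}\dfrac{7(a+b)}{12}+\dfrac{3(a-b)^2}{4(a+b)}&\text{if }b/2\le a\le2b,\\[1.5ex] \max\{a,b\}&\text{otherwise.}\end{cases}$$
This function is positive, continuously differentiable and linearly homogeneous, and its partial derivatives lie in $[0,1]$. With $B=4L/\eta$, set
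$$\Psi_0=N(H,Bg)\ \text{ on }\Omega,\qquad \Psi_0=Bg\ \text{ outside }\Omega .$$

At points of $\Omega$ with $g>\eta W/2$, we have $Bg\ge2H$. So $\Psi_0=Bg$ throughout the open set $\Omega'=\{g>0,\ g>\eta W/2\}$. Near a point of $\Omega$ where $g=0$, we have $\Psi_0=H$. Since $\Omega\cup\Omega'$ is the complement of $Z$, the function $\Psi_0$ is positive and continuously differentiable off $Z$. Inequality (9) follows from (10), (12) and Euler's identity for $N$.

Furthermore, $0\le\Psi_0\le L|W|+Bg$, and this upper bound is locally Lipschitz and vanishes on $Z$. The gradient of $\Psi_0$ is bounded on bounded subsets of the complement of $Z$, because $\nabla h$ is homogeneous of degree zero and bounded on $\Sigma_\eta$. Hence $\Psi_0$ is a merit function, and $\Psi_0^m$ is continuously differentiable on $\mathbb R^{2n}$ for every $m>1$.

*Step 4: integration along rays.* Let $M\in P_*(\kappa)$, let $x^*$ solve $\mathrm{LCP}(M,q)$, and put $z=(x^*,Mx^*+q)$. Suppose that $x$ is feasible or that $\|z\|\le R$. With $u=x-x^*$, let
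$$p(s)=z+s(u,Mu),\qquad \psi(s)=\Psi_0(p(s))\qquad(0<s\le1).$$
Whenever $\psi(s)>0$, the pair $(p(s),z)$ is admissible, and (9) gives $s\psi'(s)\ge\gamma_*\psi(s)$. So the continuous nonnegative function $s^{-\gamma_*}\psi(s)$ has a nonnegative derivative wherever it is positive. It is therefore nondecreasing, and $\psi(s)\le s^{\gamma_*}\psi(1)$.

Thus $\Psi_0$ gives exponent $\gamma_*$. Take $\Psi=\Psi_0^{1/\gamma_*}$ in (a), and $\Psi=\Psi_0^2$ in (b). □

Since $\kappa_n$ decreases strictly to $1/4$, the theorem has a dimension-free form.

**Corollary 4.1** *If $\kappa\le1/4$, then in every dimension the class $P_*(\kappa)$ has a differentiable merit function that is star-convex on the feasible set. If $\kappa>1/4$ and $n>4\kappa/(4\kappa-1)$, it has no merit function that is star-quasiconvex on the feasible set.*

**Example 4.1** For $n=2$, the threshold is $\kappa_2=1/2$. At this value, (3) becomes
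$$h(w)=\frac{(w_1+w_2)^3}{(w_1+3w_2)(3w_1+w_2)},\qquad w_i=x_iy_i .$$

**Example 4.2** For $0<\kappa\le1/4$, a nondifferentiable NCP function already gives exponent $1-4\kappa$ on $\mathbb R^n$ at $R$-bounded solutions. Let
$$\varphi(a,b)=(ab)^++B(a^-+b^-),\qquad B=\frac{KR}{4\kappa}.$$
Then $\Psi=\sum\varphi(x_i,y_i)=V+B\nu$, where $V=\sum w_i^+$ and $\nu=\sum(x_i^-+y_i^-)$. By (8), $\sum(t_i-w_i)^+\le R\nu$. Hence, for $t\in T_\kappa$,
$$\sum_{w_i>0}t_i\ge-4\kappa\sum_it_i^+-R\nu\ge-4\kappa V-KR\nu .$$
Along $p(s)$, convexity gives $s\nu'\ge\nu$. Thus, except at finitely many values of $s$,
$$s\Psi'\ge(1-4\kappa)V+(B-KR)\nu=(1-4\kappa)\Psi .$$
So Proposition 3.1(b) depends on the absence of a bound on the solutions.

## 5 Star-Convexity of Homogeneous Merit Functions

In [2], the degree of homogeneity decides differentiability at the origin. We now show that it also decides how much nonmonotonicity a star-convex merit function can tolerate. Recall that $\Psi$ is homogeneous of degree $\alpha$ iff $\Psi(sp)=s^\alpha\Psi(p)$ for all $s>0$.

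**Theorem 5.1** *Let $\alpha>0$ and $\kappa\ge0$. There is a merit function, homogeneous of degree $\alpha$, that makes $f$ star-convex on the feasible set at every solution of every $P_*(\kappa)$ problem if and only if*
$$\alpha\Big(1-\frac{4\kappa(n-1)}{n}\Big)\ge2 .$$

*Proof* The condition reads $\alpha\gamma_*\ge2$. If such a function exists, then (7) with $\gamma=1$ gives $\theta^\alpha\ge\lambda^{2n}$, that is, $\alpha(2n-1-r)\ge2n$. Let $r\uparrow K(n-1)$. Since $2n-1-K(n-1)=n\gamma_*$, we obtain $\alpha\gamma_*\ge2$.

Conversely, suppose $\alpha\gamma_*\ge2$, so that $\kappa<\kappa_n$. On $\mathbb R^{2n}_+$, let $H(x,y)=h(x\circ y)$ with $h(0)=0$ if $\kappa>0$, and let $H(x,y)=x^Ty$ if $\kappa=0$. Then $H$ is continuous and homogeneous of degree two, and it gives exponent $\gamma_*$ on the feasible set. For $\kappa>0$, this holds because $H=\Psi_0$ on $\mathbb R^{2n}_+$. For $\kappa=0$, it follows from the convexity of $x^T(Mx+q)$. Therefore
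$$\Psi(p)=\big(H(p^+)+\|p^-\|^2\big)^{\alpha/2}$$
is a merit function of degree $\alpha$ that gives exponent $\alpha\gamma_*/2\ge1$ on the feasible set. □

In particular, degree two suffices only for $\kappa=0$, and the least possible degree tends to infinity as $\kappa\uparrow\kappa_n$.

## 6 Conclusions

For $P_*(\kappa)$ problems, on the feasible set or with a prescribed bound on the solutions, star-convexity is attainable exactly for $\kappa<n/(4(n-1))$. In contrast with convexity of NCP functions, it is compatible with differentiability throughout this range. Without either restriction, and for the classes in Theorem 3.1, even star-quasiconvexity forces monotonicity up to a common row scaling.

On the feasible set, $\kappa_n$ is also an upper bound for quasiconvexity, pseudoconvexity and convexity, but we have not determined the thresholds for those stronger properties. Our negative results concern merit functions chosen independently of the data, and they are not computational hardness results.

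## References

1. Mangasarian, O.L.: Equivalence of the complementarity problem to a system of nonlinear equations. SIAM J. Appl. Math. **31**, 89–92 (1976)
2. Miri, S.M., Effati, S.: On generalized convexity of nonlinear complementarity functions. J. Optim. Theory Appl. **164**, 723–730 (2015)
3. Huang, C.-H., Chen, J.-S., Martínez-Legaz, J.E.: Differentiability v.s. convexity for complementarity functions. Optim. Lett. **11**, 209–216 (2017)
4. Luo, Z.-Q., Tseng, P.: A new class of merit functions for the nonlinear complementarity problem. In: Ferris, M.C., Pang, J.-S. (eds.) Complementarity and Variational Problems: State of the Art, pp. 204–225. SIAM, Philadelphia (1997)
5. Peng, J.M.: Convexity of the implicit Lagrangian. J. Optim. Theory Appl. **92**, 331–341 (1997)
6. Cottle, R.W., Pang, J.-S., Venkateswaran, V.: Sufficient matrices and the linear complementarity problem. Linear Algebra Appl. **114/115**, 231–249 (1989)
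7. Facchinei, F., Soares, J.: A new merit function for nonlinear complementarity problems and a related algorithm. SIAM J. Optim. **7**, 225–247 (1997)
8. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Springer, Berlin (1991)
9. Väliaho, H.: $P_*$-matrices are just sufficient. Linear Algebra Appl. **239**, 103–108 (1996)
10. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
11. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
12. Aumann, R.J., Hart, S.: Bi-convexity and bi-martingales. Israel J. Math. **54**, 159–180 (1986)
13. Tartar, L.: Some remarks on separately convex functions. In: Microstructure and Phase Transition. IMA Vol. Math. Appl., vol. 54, pp. 191–204. Springer, New York (1993)
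14. Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
15. Khanh, P.Q., Lara, F.: Star quasiconvexity: a unified approach for linear convergence of first-order methods beyond convexity. arXiv:2510.24981 (2025)
16. Hinder, O., Sidford, A., Sohoni, N.: Near-optimal methods for minimizing star-convex functions and beyond. In: Proceedings of the 33rd Conference on Learning Theory (2020)
17. Barker, G.P., Berman, A., Plemmons, R.J.: Positive diagonal solutions to the Lyapunov equations. Linear Multilinear Algebra **5**, 249–256 (1978)
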